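# Scale drift sets a minimum rate of learning-rate decay in undercomplete autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient noise pushes undercomplete linear autoencoders towards ever larger decoder weights. We show that this drift can destabilize stochastic gradient descent (SGD) even when the learning rate tends to zero. For bounded data in general position with a spectral gap, a fixed batch size, and learning rates $\alpha t^{-a}$ with $0\le a\le1$, the critical exponent is $a=1/4$. Below it, the loss almost surely fails to converge to its minimum, from every initialization and for every $\alpha$. Above it, SGD converges with high probability if started late enough in the schedule and in the gradient-flow basin of a global minimizer. With one latent unit, diagonal decoder layers and total depth $N$, the exponent is $1/2-1/(2N)$. For one latent unit we also find the exact threshold constant, for general non-increasing schedules. It follows that every exponent $a<1/2$ fails on some ReLU autoencoder with a finite training set. Conversely, on finite training sets, nondegenerate minima of depth-$N$ ReLU networks with nonzero weights and preactivations are stable for $1/2-1/(8N-2)<a<1/2$ and small $\alpha$.

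**Keywords:** stochastic gradient descent, parameter symmetries, learning-rate schedules

## 1. Introduction

How slowly can the learning rate decay if SGD is to settle on a manifold of equivalent solutions? Classical theory asks for $\sum_t\eta_t^2<\infty$ (Robbins and Monro, 1951), which for $\eta_t\propto t^{-a}$ means $a>1/2$. Sufficient conditions are also known near manifolds of minima (Fehrman et al., 2020) and for deep linear networks (Nguegnang et al., 2026). With bounded noise, square-summability can often be dropped: an isolated nondegenerate minimum is stable for every $a\in(0,1]$ (Mertikopoulos et al., 2020).

Minima of networks with a scale symmetry are not isolated, and noise moves the weights along them (Kunin et al., 2021; Li et al., 2022; Ziyin et al., 2024). Pashakhanloo and Zavatone-Veth (2026) found that in undercomplete linear autoencoders this motion favors the decoder. They derived a growth law for small constant learning rates and bounded ranges of scale, and predicted that growth ends at the edge of stability. Here, we ask for which decaying schedules their law can hold for all time. Under the assumptions below, the answer gives a lower bound on the decay needed for convergence, together with a convergence result that matches its exponent.

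## 2. Scale drift outruns slowly decaying learning rates

We study autoencoders $f(x)=WUx$, with $U\in\mathbb R^{k\times d}$, $W\in\mathbb R^{d\times k}$ and $k<d$. The decoder has $n$ layers, so the depth is $N=n+1$. There are two cases:

- If $n=1$, then $W$ is trained directly and $k$ is arbitrary. This is the model of Pashakhanloo and Zavatone-Veth.
- If $n\ge2$, then $k=1$ and $W=w^{(1)}\odot\cdots\odot w^{(n)}$ is an entrywise product of $n$ trained vectors.

The loss is $L=\frac12\mathbb E|f(x)-x|^2$, with minimum $L_\star$. Each step of SGD uses $B\ge1$ fresh independent samples, with second-moment matrix $\hat\Sigma$. The learning rates $\eta_t>0$ are deterministic and non-increasing, with $\sum_t\eta_t=\infty$. We assume throughout:

**(H1)** The data are bounded, and no nonzero polynomial of degree at most $2N$ vanishes on them almost surely.

**(H2)** The eigenvalues of $\Sigma=\mathbb E[xx^\top]$ satisfy $\lambda_k>\lambda_{k+1}$. If $n\ge2$, the top unit eigenvector $v$ has no zero coordinate.

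Assumption (H1) holds for any density with bounded support, and for a generic training set of at least $\binom{d+2N}{d}$ points.

Two kinds of constant enter the threshold. The first measures the drift. Let $P$ be the orthogonal projector onto the principal subspace, let $P_\perp=I-P$, and put
$$\mathsf C=\mathbb E\big[|P_\perp x|^2\,Pxx^\top P\big].$$
For $n=1$, let $\sigma_-\le\sigma_+$ be the extreme eigenvalues of $\mathsf C$ on the principal subspace, and set $\nu=1$. For $n\ge2$, set
$$\nu=\sum_i|v_i|^{2/n},\qquad \sigma_-=\sigma_+=\frac1\nu\sum_i|v_i|^{2-2/n}\,\mathbb E\big[(v^\top x)^2(P_\perp x)_i^2\big].$$

The second is the mean-square stability threshold $\gamma_\star$ of SGD for linear regression on the same inputs (Défossez and Bach, 2015; Mulayoff and Michaeli, 2024). On symmetric matrices, let
$$\mathcal AK=\Sigma K+K\Sigma,\qquad \mathcal BK=\mathbb E[\hat\Sigma K\hat\Sigma].$$
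Then $1/\gamma_\star$ is the spectral radius of $\mathcal A^{-1}\mathcal B$. As $B\to\infty$, $\gamma_\star\to2/\lambda_1$.

The schedule enters through
$$\tau_t=\frac1B\sum_{j<t}\eta_j^2,\qquad \Theta=\limsup_{t\to\infty}\ \eta_t\,(2\tau_t)^{n/2}.$$

**Theorem 1.** *In this setting, the following hold.*

*(a) If $\Theta>\gamma_\star\sigma_-^{-n/2}$, there is $\delta>0$ such that, from every initialization, almost surely $L_t\ge L_\star+\delta$ for infinitely many $t$. If $\Theta=\infty$, then $\delta$ depends only on the data law, $k$, $n$ and $B$.*

*(b) Suppose $\Theta<\gamma_\star\sigma_+^{-n/2}$. Fix an initialization from which gradient flow converges to a global minimizer, and run SGD with rates $\eta_{t_0},\eta_{t_0+1},\dots$. Then $\mathbb P(L_t\to L_\star)\to1$ as $t_0\to\infty$.*

*(c) If $\tau_t\to\infty$, then almost surely on the event $\{L_t\to L_\star\}$, all limit points of the eigenvalues of $W_t^\top W_t/(2\tau_t)^{n/2}$ lie in $[\sigma_-^{n/2},\sigma_+^{n/2}]$.*

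For $k=1$ the two thresholds coincide, so only the case of equality is left open. Part (c) extends the asymptotic growth law of Pashakhanloo and Zavatone-Veth to an infinite horizon, on every convergent trajectory.

For $\eta_t=\alpha(t+1)^{-a}$ with $a<1/2$, the quantity $\eta_t\tau_t^{n/2}$ is of order $t^{n/2-Na}$. For $1/2\le a\le1$ it tends to zero. The critical exponent is therefore
$$a_\star=\frac12-\frac1{2N},$$
which is $1/4$ for the standard autoencoder of any width $k<d$. When $a<a_\star$, reducing $\alpha$ does not reduce the guaranteed excursion height $\delta$. When $a=a_\star$ and $k=1$, the transition occurs at
$$\alpha_\star=\gamma_\star^{1/N}\Big(\frac{B}{2N\sigma_+}\Big)^{n/(2N)}.$$

## 3. Mean-square stability and the threshold

We explain the mechanism here and give the proofs in Appendices A–D.

Under the growth law, the relative size of a decoder step is $\rho_t\asymp\eta_t/\sqrt{\tau_t}$. For every power law with $a<1/2$ this is of order $t^{-1/2}$, as in the automatic rate tuning of normalized networks (Arora et al., 2019). Meanwhile, the encoder performs linear regression with the matrix-valued rate $\Gamma_t=\eta_tW_tW_t^\top$. This has size $\eta_t(2\sigma_\pm\tau_t)^{n/2}$, which can grow while $\eta_t$ shrinks.

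Each decoder step perturbs the encoder's target by an amount of order $\rho_t$. Whatever the schedule, $\sum_t\rho_t^2$ gains a constant each time $\tau_t$ doubles. If $\Gamma_t$ exceeds $\gamma_\star$, the encoder cannot damp this injected variance. If $\Gamma_t$ stays below $\gamma_\star$, a moment of order slightly above two contracts, and the corresponding power of $\rho_t$ is summable.

The main difficulty is that the growth law cannot be assumed. Off the solution manifold, encoder noise drives the scale down. Small oscillations might therefore hold $\Gamma_t$ at the stability boundary while the loss converges, as in the self-stabilization of gradient descent (Damian et al., 2023). We exclude this with a test function whose drift controls the encoder noise below, at and above $\gamma_\star$ simultaneously (Lemma B.2). It uses a fractional moment, a device familiar from work on SGD spikes (Gess and Heydecker, 2026). The final non-convergence argument is in the spirit of Pemantle (1990).

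## 4. Extension to ReLU networks

On suitable data, the deep model can be realized as a ReLU network. Thus, the Robbins–Monro exponent $1/2$ cannot be lowered for ReLU networks as a class.

**Theorem 2.** *For each $N\ge2$ there are a depth-$N$ ReLU autoencoder with $2N$ weights and a finite training set in $\mathbb R^2$ with the following property. For each $B$ there is $\delta>0$ such that, for all $0\le a<\frac12-\frac1{2N}$, all $\alpha>0$ and all initializations, SGD with $\eta_t=\alpha(t+1)^{-a}$ almost surely has $L_t\ge\min L+\delta$ infinitely often.*

At nondegenerate minima, the exponent can approach $1/2$ only as the depth grows. Consider a feedforward network on a directed acyclic graph, with one weight per edge, linear or ReLU hidden units, and linear outputs. Suppose that every edge lies on an input–output path, and that these paths have at most $N$ edges. Train with the squared loss on a finite set. Call a local minimum $\theta^*$ *nondegenerate* if no weight or ReLU preactivation vanishes there, and the kernel of the Hessian is the tangent space to the orbit of neuron-wise rescalings.

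**Theorem 3.** *Let $\frac12-\frac1{8N-2}<a<\frac12$. Start SGD with $\eta_t=\alpha(t+1)^{-a}$ at a nondegenerate minimum $\theta^*$. Then $\mathbb P(L_t\to L(\theta^*))\to1$ as $\alpha\to0$.*

The global minima in Theorem 2 are nondegenerate. Hence the worst critical exponent among nondegenerate minima at depth $N$ lies between $\frac12-\frac1{2N}$ and $\frac12-\frac1{8N-2}$. Both theorems are proved in Appendix E.

## 5. Discussion

A vanishing learning rate does not by itself protect SGD from scale drift. In the models studied here, square-summability is replaced by a bound on $\eta_t(\sum_{j<t}\eta_j^2)^{n/2}$. Violating that bound prevents convergence even from a global minimizer.

Several cases remain open. For $k>1$, our two constants differ by a factor $\sqrt{\sigma_+/\sigma_-}$. We do not treat equality at the threshold, or unbounded data such as Gaussians. For general ReLU networks, we determine the order $1/N$ of the gap below $1/2$, but not its coefficient.

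## References

- S. Arora, Z. Li and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.
- P. Baldi and K. Hornik. Neural networks and principal component analysis. *Neural Networks*, 1989.
- A. Damian, E. Nichani and J. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.
- A. Défossez and F. Bach. Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. AISTATS, 2015.
- B. Fehrman, B. Gess and A. Jentzen. Convergence rates for the stochastic gradient descent method for non-convex objective functions. *JMLR*, 2020.
- B. Gess and D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079, 2026.
- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka. Neural mechanics. ICLR, 2021.
- H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
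- Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? ICLR, 2022.
- P. Mertikopoulos, N. Hallak, A. Kavis and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. NeurIPS, 2020.
- R. Mulayoff and T. Michaeli. Exact mean square linear stability analysis for SGD. COLT, 2024.
- G. M. Nguegnang, B. Bah, H. Rauhut and U. Terstiege. Convergence of stochastic gradient descent for learning linear neural networks. arXiv:2610.28561, 2026.
- F. Pashakhanloo and J. A. Zavatone-Veth. Broken scale symmetries in undercomplete linear autoencoders. arXiv:2610.03640, 2026.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
- H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 1951.
- L. Ziyin, M. Wang, H. Li and L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. NeurIPS, 2024.

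## Appendix A. Autoencoder basics

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. A prime marks the value after one step. In one-step formulas, $\mathbb E$ averages over the new batch only. Unless stated otherwise, the constants $c,C>0$ and those in $O$, $\lesssim$ and $\asymp$ depend only on the data law, $k$, $n$ and $B$. The number $\epsilon>0$ is small in terms of these.

The loss is a coercive function of $M=WU$, and $P$ is its unique minimizer among matrices of rank at most $k$ (Baldi and Hornik, 1989). So $L-L_\star$ is bounded away from zero whenever $|M-P|$ is.

### A.1. Consequences of general position

**Lemma A.1.** *Let $p$ be a matrix-valued polynomial of degree at most $N$ in $\hat\Sigma$, viewed as a polynomial in the $B$ samples. If $p=0$ almost surely, then $p\equiv0$. If $p_1$ is the part of $p$ linear in $\hat\Sigma$, then $|p|\ge c(\mathbb E|p_1|^2)^{1/2}$ with probability at least $c$.*

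*Proof.* For the first claim, apply (H1) to one sample at a time. Thus the $L^2$ norm is a norm on a finite-dimensional space of polynomials. Taking a homogeneous part is a bounded map on this space, and the $L^4$ norm is equivalent to the $L^2$ norm. The Paley–Zygmund inequality gives the second claim. ∎

The maps $\mathcal B$ and $\mathcal A^{-1}K=\int_0^\infty e^{-u\Sigma}Ke^{-u\Sigma}du$ preserve positive semidefiniteness, and $\mathcal A^{-1}\mathcal BI\succ0$. The Perron–Frobenius theorem for cones gives $K\succeq0$, $K\ne0$, with $\mathcal AK=\gamma_\star\mathcal BK$.

In fact $K\succ0$. If $Kz=0$, then $z^\top(\mathcal BK)z=0$, so $K\hat\Sigma z=0$ almost surely. Lemma A.1 gives $Kxx^\top z\equiv0$, hence $z=0$.

Put $K_1=\mathcal BK\succ0$ and $V(\Delta)=\operatorname{tr}(\Delta K\Delta^\top)$. Let $\Gamma$ be symmetric, and let $\tilde\Delta=\Delta-\Gamma\Delta\hat\Sigma$. Expanding the square gives, for any scalar function $\phi$,
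$$\mathbb E\operatorname{tr}[\phi(\Gamma)\tilde\Delta K\tilde\Delta^\top]=\operatorname{tr}[\phi(\Gamma)\Delta K\Delta^\top]+\operatorname{tr}[\phi(\Gamma)\Gamma(\Gamma-\gamma_\star)\Delta K_1\Delta^\top].\tag{A.1}$$

### A.2. One step of SGD

Suppose $|M-P|\le\epsilon$, so that $W$ has rank $k$. With $+$ denoting the pseudoinverse, define
$$\Pi=WW^+,\quad \Delta=M-\Pi,\quad \Gamma=\eta WW^\top,\quad R=\eta(WW^\top)^+,\quad \hat G=(I-M)\hat\Sigma M^\top,$$
and $\Pi_\perp=I-\Pi$. Then $\Delta=\Pi\Delta$ and $\hat G=\hat G\Pi=P_\perp\hat\Sigma P+O(\epsilon)$. Since $\Pi_\perp P=\Pi_\perp(P-M)$, we have $|\Pi-P|+|\Delta|\lesssim|M-P|$.

The gradients are $\nabla_U\hat L=W^\top\Delta\hat\Sigma$ and $\nabla_W\hat L=-\hat GW^{+\top}$. In particular, $WU'=\Pi+\tilde\Delta$. For $n\ge2$, put $m_{li}=(w_i^{(l)})^2$. Then
$$(w_i^{(l)})'=w_i^{(l)}\big(1+\eta\hat G_{ii}/m_{li}\big),\qquad W_i^2=(1+O(\epsilon))\,v_i^2|W|^2.\tag{A.2}$$

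The following notation treats both models together.

| | $n=1$ | $n\ge2$ |
|---|---|---|
| $S$ | $W^\top W$ | $\frac1{n\nu}\sum_{l,i}m_{li}$ |
| $s$ | $\lambda_{\min}(S)$ | $\min_{l,i}m_{li}$ |
| $J$ | $I$ | $\operatorname{diag}\big(W_i^2\sum_l m_{li}^{-1}\big)$ |
| $Z$ | $\eta^2W^+\hat G^\top\hat GW^{+\top}$ | $\frac{\eta^2}{n\nu}\sum_{l,i}\hat G_{ii}^2/m_{li}$ |

Set $\rho=\eta/s$ and $\bar Z=\mathbb EZ$. From the definitions and (A.2),
$$\|J\|\|R\|\lesssim\rho,\qquad J\succeq c\frac{\|W\|^2}{\|S\|}I,\qquad R\succeq\frac{\eta}{\|W\|^2}\Pi.\tag{A.3}$$

Since $P_\perp\Sigma P=0$, we have $B\,\mathbb E[\hat G^\top\hat G]=\mathsf C+O(\epsilon)$. For $n\ge2$ we also have $B\,\mathbb E\hat G_{ii}^2=v_i^2\,\mathbb E[(v^\top x)^2(P_\perp x)_i^2]+O(\epsilon)$. By (H1) and (H2), $\mathsf C$ is positive definite on the principal subspace and these scalar leading terms are positive. Therefore
$$\operatorname{tr}Z\lesssim\eta\rho\lesssim\operatorname{tr}\bar Z.\tag{A.4}$$

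A *state* consists of the weights and the current learning rate. Let $\mathcal G_\epsilon$ be the set of states with
$$|M-P|\le\epsilon,\qquad\rho\le\epsilon,\qquad|\Gamma\Delta|\le\epsilon.$$
No bound on $\Gamma$ itself is imposed. On $\mathcal G_\epsilon$ we have $W'=(I+X)W$, where
$$X=(W'-W)W^+=J\hat GR+O(\rho^2),\qquad X=X\Pi.$$
Hence $M'=(I+X)(\Pi+\tilde\Delta)$ and $\Pi'=\Pi+\Pi_\perp X+X^\top\Pi_\perp+O(\rho^2)$. Subtracting,
$$\Delta'=\tilde\Delta+\Pi X-X^\top\Pi_\perp+O(\epsilon\rho)=\tilde\Delta+O(\rho).\tag{A.5}$$

### A.3. A small loss forces small steps

**Lemma A.2.** *There is $C_0$ such that, almost surely, if $|M_t-P|\le\epsilon/C_0$ for all large $t$, then the state lies in $\mathcal G_\epsilon$ for all large $t$.*

*Proof.* Suppose $|M-P|\le\epsilon$. The increment $M'-M$ is a polynomial of degree at most $N$ in $\hat\Sigma$, with linear part $p_1=J\hat GRM-\Gamma\Delta\hat\Sigma$. We have
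$$\langle(I-M)\hat\Sigma,p_1\rangle=\frac{n\nu}{\eta}\operatorname{tr}Z+|\Gamma^{1/2}\Delta\hat\Sigma|^2.$$
By (A.4), $\rho\lesssim\mathbb E|p_1|$. Also $|\Gamma\Delta\Sigma|\le\mathbb E|p_1|+C\rho$. By Lemma A.1, with probability at least $c$,
$$|M'-M|\ge c(\rho+|\Gamma\Delta|).$$
Outside $\mathcal G_\epsilon$, this exceeds $2\epsilon/C_0$ for large $C_0$. The conditional Borel–Cantelli lemma finishes the proof. ∎

## Appendix B. Scale dynamics on an infinite horizon

### B.1. Evolution of the charge

Following Pashakhanloo and Zavatone-Veth, we track the conserved charge of gradient flow, here $Q=S-UU^\top/\nu$. The terms of first order in $\eta$ cancel, leaving
$$Q'-Q=Z-Z^U,\qquad Z^U=\frac{\eta^2}{\nu}W^\top\Delta\hat\Sigma^2\Delta^\top W\succeq0,\qquad \operatorname{tr}Z^U\lesssim\eta|\Gamma^{1/2}\Delta|^2.\tag{B.1}$$

Consider a stretch of trajectory in $\mathcal G_\epsilon$ starting at time $0$. Write $h=\eta^2/B$, and use a subscript $+$ on scalars and on $Q$ for the positive part. There is $A_0\ge2$, depending only on $\epsilon$ and a bound on the initial weights, for which four facts hold.

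**(i)** We have $\bar Z\succeq(1-C\epsilon)\sigma_-hS^{-1}$. For unit vectors $y$, $y^\top S^{-1}y\ge1/((y^\top Qy)_++A_0)$.

**(ii)** If $S\succeq A_0I$, then $\bar Z\preceq(1+C\epsilon)\sigma_+hS^{-1}$, $s\asymp\lambda_{\min}(S)$, $W^\top W=(1+O(\epsilon))S^n$ and $\|S-Q\|\le2$.

**(iii)** We have $\lambda_{\max}(Q_t)\le C\sqrt{\tau_t}+|Q_0|+A_0$.

**(iv)** If $|Q|\le A$, then $s$, $\|S\|$ and the eigenvalues of $W^\top W$ are bounded above and away from zero in terms of $A$ and $A_0$.

*Proof for $n=1$.* The columns of $WS^{-1/2}$ are orthonormal and within $O(\epsilon)$ of the principal subspace. This gives both bounds on $\bar Z$. Also $UU^\top=W^+MM^\top W^{+\top}\preceq2S^{-1}$, which completes (ii). If $b=y^\top S^{-1}y<1$, then $1/b\le y^\top Sy\le y^\top Qy+2$, which completes (i).

For (iii), put $D=UU^\top$ and $Q_-=Q_+-Q$. Since $Q\succeq-D$, eigenvalue monotonicity gives $|Q_-|\le|D|$. Thus
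$$\operatorname{tr}(Q_+D)=|M|^2-|D|^2+\operatorname{tr}(Q_-D)\le|M|^2.$$
Now $Q'\preceq Q_++Z$, $Z\preceq C\eta^2D$ and $|Z|\lesssim\eta$. Hence $|Q'_+|^2\le|Q_+|^2+C\eta^2$, and we sum over time.

For (iv), the identity $|Q|^2=|S|^2+|D|^2-2|M|^2$ bounds both $W$ and $U$. Moreover $s\|U\|^2\ge c$.

*Proof for $n\ge2$.* By the AM–GM inequality, $\frac1n\sum_lm_{li}^{\pm1}\ge|W_i|^{\pm2/n}$. With (A.2), this gives
$$S\ge(1-C\epsilon)|W|^{2/n},\qquad \bar Z\ge(1-C\epsilon)\sigma_-h|W|^{-2/n},$$
and so the first part of (i).

Each step multiplies $m_{li}-m_{l'i}$ by $1-\eta^2\hat G_{ii}^2/(m_{li}m_{l'i})\in[0,1]$. So $m_{li}-|W_i|^{2/n}$ stays bounded in terms of the initial weights. For $A_0$ large, $S\ge A_0$ therefore implies
$$m_{li}=(1+O(\epsilon))|v_i|^{2/n}|W|^{2/n}.$$
Together with $|U|^2\le2/|W|^2$, this gives (ii). It also gives $S\le Q_++A_0$ in all cases, completing (i).

If $Q\ge A_0$, then $Z\lesssim\eta^2/Q$, and always $Z\lesssim\eta$. So $(Q-A_0)_+^2$ grows by at most $C\eta^2$ per step, which gives (iii).

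Finally, a bound on $|Q|$ bounds $S$, then $|U|^2=\nu(S-Q)$, and hence all weights. Since $|W_i||U|\ge c$, it also bounds each $m_{li}$ below. ∎

### B.2. A deterministic comparison

Put $\bar Q_t=\sum_{j<t}\bar Z_j$.

**Lemma B.1.** *Suppose that $\|Q_t-\bar Q_t\|\le\beta\sqrt{\tau_t}+A$ along the stretch, where $\beta\ge\epsilon$ is small. There is $\tau^*$, depending on $\beta$, $A$, $A_0$ and an upper bound on $\eta_0$, such that at all its times with $\tau_t\ge\tau^*$,*
$$\begin{gathered}(1-C\beta)(2\sigma_-\tau_t)^{n/2}I\preceq W_t^\top W_t\preceq(1+C\beta)(2\sigma_+\tau_t)^{n/2}I,\\ s_t\asymp\|S_t\|\asymp\sqrt{\tau_t}.\end{gathered}\tag{B.2}$$

*Proof.* Fix $t$ and a unit vector $y$. For $j\le t$, set $b_j=y^\top\bar Q_jy+\beta\sqrt{\tau_t}+A+A_0$. Then $b_j\ge(y^\top Q_jy)_++A_0$, so (i) gives
$$b_{j+1}^2-b_j^2\ge2b_j\,y^\top\bar Z_jy\ge2(1-C\epsilon)\sigma_-h_j.$$
Sum over $j<t$. For large $\tau_t$, both $\bar Q_t$ and $Q_t$ are then at least $(1-C\beta)\sqrt{2\sigma_-\tau_t}\,I$, and so is $S_t\succeq Q_t$.

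Once $\tau_j$ passes a fixed value, we therefore have $S_j\succeq(1-C\beta)\bar Q_j\succeq A_0I$ and $\lambda_{\min}(\bar Q_j)^2\ge h_j/\beta$. By (ii),
$$\bar Q_{j+1}\preceq\bar Q_j+(1+C\beta)\sigma_+h_j\bar Q_j^{-1}.$$
Squaring the eigenvalues of the right side gives $\|\bar Q_{j+1}\|^2\le\|\bar Q_j\|^2+2(1+C\beta)\sigma_+h_j$. At the first such $j$, $\|\bar Q_j\|$ is bounded by (iii). Summing and using (ii) proves (B.2). ∎

### B.3. Encoder noise cannot stop the drift

**Lemma B.2.** *There is a function $\Psi(\Gamma,\Delta)$, bounded on $\mathcal G_\epsilon$ and one step after it, such that on $\mathcal G_\epsilon$,*
$$\mathbb E\Psi'-\Psi\ge c|\Gamma^{1/2}\Delta|^2-C\sqrt\epsilon\,\rho-C(1-\eta'/\eta).$$

*Proof.* First take $\Gamma=\gamma_\star I$ and any matrix $\Delta$ with $V(\Delta)=1$. By (A.1), $V(\tilde\Delta)$ has mean one. It is not constant, by Lemma A.1, since its quadratic part is nonzero. Jensen's inequality gives $\mathbb EV(\tilde\Delta)^{3/4}<1$. By compactness and homogeneity, there is $b\in(0,\gamma_\star/2)$ such that, for all $\Delta$,
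$$\mathbb EV(\tilde\Delta)^{3/4}\le(1-c)V(\Delta)^{3/4}\quad\text{if }\|\Gamma-\gamma_\star I\|\le b.\tag{B.3}$$

Set $\phi(u)=(u-\gamma_\star)/(u+\gamma_\star)$ and $\chi(u)=(b-|u-\gamma_\star|)_+$. Define
$$\Psi(\Gamma,\Delta)=\operatorname{tr}[\phi(\Gamma)\Delta K\Delta^\top]-V(\chi(\Gamma)\Delta)^{3/4}.$$
Apply (A.1) to the first term. Apply (B.3) to $\chi(\Gamma)\Delta$, on which $\Gamma$ acts only through eigenvalues within $b$ of $\gamma_\star$. Since $V(\chi(\Gamma)\Delta)\le1$ and
$$\frac{u(u-\gamma_\star)^2}{u+\gamma_\star}+\chi(u)^2\ge cu\qquad(u\ge0),$$
we obtain $\mathbb E\Psi(\Gamma,\tilde\Delta)-\Psi(\Gamma,\Delta)\ge c|\Gamma^{1/2}\Delta|^2$.

It remains to replace $(\Gamma,\tilde\Delta)$ by $(\Gamma',\Delta')$. We have $\Gamma'=(\eta'/\eta)(I+X)\Gamma(I+X)^\top$, and
$$(I+X)\Gamma(I+X)^\top+\gamma_\star I=(I+X)\big[\Gamma+\gamma_\star I+O(\rho)\big](I+X)^\top.$$
So the resolvent $(\Gamma+\gamma_\star)^{-1}$ changes by $O(\rho+1-\eta'/\eta)$, uniformly in $\Gamma$. The same holds for $\phi(\Gamma)$ and $\chi(\Gamma)$. Indeed, both are Lipschitz functions of the resolvent, and scalar Lipschitz functions are Frobenius-Lipschitz on symmetric matrices.

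Finally, for $|\Delta|\lesssim\epsilon$, $\Psi$ is $C\sqrt\epsilon$-Lipschitz in $(\phi(\Gamma),\chi(\Gamma),\Delta)$. Now use (A.5). ∎

We convert this into a pathwise bound with an elementary observation. Suppose that $\Phi_t$ is bounded and adapted, and that $\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\ge\Phi_t+a_t-b_t$ with adapted $a_t,b_t\ge0$. Then
$$\sup_t\sum_{j<t}(a_j-3b_j)<\infty\quad\text{almost surely}.\tag{B.4}$$
To see this, rescale so that $|\Phi_t|\le\frac12$. Then $(1-\Phi_t)\exp\sum_{j<t}(\frac23a_j-2b_j)$ is a nonnegative supermartingale, and so is almost surely bounded.

Let $\mathcal C_\epsilon$ be the event that the state lies in $\mathcal G_\epsilon$ for all large $t$.

**Lemma B.3.** *If $\tau_t\to\infty$, then almost surely on $\mathcal C_\epsilon$, (B.2) holds for all large $t$ with $\beta=C\sqrt\epsilon$.*

*Proof.* By a countable union, we may fix the time from which the state stays in $\mathcal G_\epsilon$ and relabel it as $0$. This shifts $\tau_t$ by a constant. Stop all processes on leaving $\mathcal G_\epsilon$, and work on the event that this never happens. Put $H_t=\sum_{j<t}\eta_j\rho_j$, and let $A$ denote finite random constants.

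Apply (B.4) to $\eta_t\Psi_t$. The terms $\eta_t-\eta_{t+1}$ are summable, so Lemma B.2 and (B.1) give
$$\sum_{j<t}\operatorname{tr}Z_j^U\le C\sqrt\epsilon\,H_t+A.$$
By (A.4), the martingale $\sum_{j<t}(Z_j-\bar Z_j)$ has predictable quadratic variation $O(\eta_0H_t)$. By the martingale strong law, its norm is at most $\sqrt\epsilon H_t+A$. Hence
$$\|Q_t-\bar Q_t\|\le C\sqrt\epsilon\,H_t+A.$$
By (A.4) and (iii),
$$H_t\lesssim\operatorname{tr}\bar Q_t\lesssim\sqrt{\tau_t}+\sqrt\epsilon H_t+A.$$
For small $\epsilon$ this gives $H_t\le C\sqrt{\tau_t}+A$, so Lemma B.1 applies. ∎

Lemmas A.2 and B.3, applied along a sequence $\epsilon\downarrow0$, prove Theorem 1(c).

## Appendix C. Failure above the threshold

We prove Theorem 1(a). Since $\Theta>0$, we have $\tau_t\to\infty$. Choose $\mu\in(0,1]$ with $\Theta\sigma_-^{n/2}>(1+\mu)^3\gamma_\star$, taking $\mu=1$ if $\Theta=\infty$. Take $\epsilon$ small in terms of $\mu$.

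Call a time *regular* if the state lies in $\mathcal G_\epsilon$ and satisfies (B.2) with the deterministic constants of Lemma B.3. Almost surely on $\mathcal C_\epsilon$, all large times are regular. We show that this has probability zero.

### C.1. Unstable windows

There are arbitrarily large $t_2$ with $\eta_{t_2}(2\sigma_-\tau_{t_2})^{n/2}\ge(1+\mu)^3\gamma_\star$. Let $t_1$ be the first time with $\tau_{t_1}\ge(1+\mu)^{-2/n}\tau_{t_2}$. The learning rate is non-increasing, so at every regular time in $[t_1,t_2]$,
$$\Gamma\succeq(1+\mu)\gamma_\star\Pi,\qquad\rho\asymp\eta/\|S\|\asymp\eta/\sqrt\tau.\tag{C.1}$$
For large $t_2$ we also have
$$\sum_{t_1\le t<t_2}\frac{\eta_t^2}{\tau_t}\ge\frac{B(\tau_{t_2}-\tau_{t_1})}{\tau_{t_2}}\ge c\mu.\tag{C.2}$$

### C.2. Injected variance accumulates

At a regular time in the window, put
$$X_0=JP_\perp\hat\Sigma PR,\qquad \xi=\Pi X_0-X_0^\top\Pi_\perp.$$
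By (A.5), $\Delta'=\tilde\Delta+\xi+O(\epsilon\rho)$. We have $\mathbb E\xi=0$. Since $X_0=X_0\Pi$, the two terms of $\xi$ are orthogonal and $|\xi|=|X_0|$. By (A.3) and (C.1), $|\xi|\lesssim\rho$ and $\mathbb EV(\xi)\ge c\rho^2$.

The perturbation $\xi$ is correlated with $\tilde\Delta$, because both use the same batch. We cancel this correlation with a linear correction:
$$Y=-2\Sigma^{-1}\mathbb E[\hat\Sigma K\xi^\top],\qquad\Phi=V(\Delta)+\operatorname{tr}(\Delta Y).$$
Indeed,
$$2\,\mathbb E\operatorname{tr}(\tilde\Delta K\xi^\top)=\operatorname{tr}(\Gamma\Delta\Sigma Y)=-\mathbb E\operatorname{tr}\big((\tilde\Delta-\Delta)Y\big).$$

The matrix $Y$ is linear in each of $J$ and $R$, and affine in $\Pi$. We have $\|J'-J\|\lesssim\rho\|J\|$, $|\Pi'-\Pi|\lesssim\rho$, and
$$R'=(\eta'/\eta)\,\Pi'(I+X)^{-\top}R(I+X)^{-1}\Pi'.$$
Hence $|Y|\lesssim\rho$ and $|Y'-Y|\lesssim\rho^2+\rho(1-\eta'/\eta)$.

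By (C.1), $|\tilde\Delta|\lesssim|\Gamma\Delta|$ and $\Gamma(\Gamma-\gamma_\star)\succeq\frac\mu2\Gamma^2$. Using (A.1) with $\phi=1$,
$$\mathbb E\Phi'-\Phi\ge c\mu|\Gamma\Delta|^2+c\rho^2-C\epsilon\rho(|\Gamma\Delta|+\rho)-C\rho(1-\eta'/\eta).$$
For $\epsilon$ small in terms of $\mu$, this gives
$$\mathbb E\Phi'-\Phi\ge c\,\frac{\eta^2}{\tau}-C\,\frac{\eta-\eta'}{\sqrt\tau}.\tag{C.3}$$

At a regular time, and one step after it, $|\Phi|\lesssim\epsilon^2$. Let $\pi$ be the probability, given the past at $t_1$, that the whole window is regular. Stop at the first irregular time and sum (C.3). By (C.2),
$$c\mu\pi\le C\epsilon^2+C\eta_0/\sqrt{\tau_{t_1}}.$$
Thus $\pi\le\frac12$ for small $\epsilon$ and all late windows. There are infinitely many disjoint windows, so almost surely infinitely many times are irregular.

Hence $\mathbb P(\mathcal C_\epsilon)=0$. By Lemma A.2, almost surely $|M_t-P|>\epsilon/C_0$ infinitely often. Our choice of $\epsilon$ involved the schedule only through $\mu$, and did not involve the initialization. This proves (a). ∎

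## Appendix D. Convergence below the threshold

We prove Theorem 1(b). Since $\Theta<\infty$, we have $\eta_t\to0$. As $t_0\to\infty$, SGD follows gradient flow in probability over any fixed interval of the time $\sum\eta_j$ (Kushner and Yin, 2003). So it reaches any neighborhood of the limiting minimizer $\theta_\infty$ with probability tending to one.

Restart the clock there, which only decreases $\tau_t$. Fix $\vartheta$ with $\Theta<\vartheta<\gamma_\star\sigma_+^{-n/2}$. It suffices to show that the probability of convergence tends to one as $\theta_0\to\theta_\infty$ and $\eta_0\to0$, uniformly over schedules with $\sup_t\eta_t(2\tau_t)^{n/2}\le\vartheta$.

### D.1. Bounds before a stopping time

Fix $\epsilon$ so small that $(1+C\epsilon)\vartheta\sigma_+^{n/2}<\gamma_\star$, with $C$ as in (B.2). From now on, constants may also depend on $\epsilon$, $\vartheta$ and $\theta_\infty$. Let $T$ be the first time that the state leaves $\mathcal G_\epsilon$ or
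$$\|Q_t-Q_0-\bar Q_t\|>\epsilon\sqrt{1+\tau_t}.\tag{D.1}$$

Put $r_t=\eta_t/\sqrt{1+\tau_t}$ and $\gamma_t=\eta_t(1+\tau_t)^{n/2}$, so that $r_t\le\gamma_t\lesssim1$. For $t<T$ and small $\eta_0$,
$$\rho\asymp\eta/\|S\|\asymp r,\qquad c\gamma\Pi\preceq\Gamma\preceq C\gamma\Pi,\qquad\|\Gamma\|\le\gamma_\star-c.\tag{D.2}$$
For $\tau_t\ge\tau^*$, this is Lemma B.1 with $\beta=\epsilon$. For $\tau_t<\tau^*$, $Q_t$ is bounded above by (iii) and below because $\bar Q_t\succeq0$, so (iv) applies.

Monotonicity of $\eta_t$ gives $r_t^{-2}\ge\eta_0^{-2}+t/B$. Thus, for every $q>2$,
$$\sum_tr_t^q\le C_q\,\eta_0^{q-2}.\tag{D.3}$$
On the other hand, $\sum_tr_t=\infty$. This follows from $\sum_t\eta_t=\infty$ if $\tau_t$ is bounded, and from $\sum_{j<t}r_j^2\ge B\log(1+\tau_t)$ otherwise.

### D.2. A Lyapunov function

Let $F=L-L_\star$ and $G=\mathbb E\hat G=\Pi_\perp\Sigma\Pi+O(|\Delta|)$. We have
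$$2F=\operatorname{tr}((P-\Pi)\Sigma)+\operatorname{tr}(\Delta\Sigma\Delta^\top).$$
By the spectral gap, the first term is comparable to both $|\Pi-P|^2$ and $|\Pi_\perp\Sigma\Pi|^2$ near $P$. So
$$F\asymp|M-P|^2\asymp|G|^2+|\Delta|^2.\tag{D.4}$$

For $t<T$, expanding the loss as a quadratic in $M$ gives
$$F'-F=-\langle G,J\hat GR\rangle-\langle\Gamma\Delta\Sigma,\Delta\hat\Sigma\rangle+O(r^2+\gamma^2|\Delta|^2).$$
By (A.3) and (D.2), the first two terms have total mean at most $-cr|G|^2-c\gamma|\Delta|^2$. By (A.1), (A.5), (D.2) and Young's inequality,
$$\gamma\big(\mathbb EV(\Delta')-V(\Delta)\big)\le-c\gamma^2|\Delta|^2+Cr^2.$$

Set $\mathcal V=F+\Lambda\gamma V(\Delta)\asymp F$, with $\Lambda$ a large constant. Since $\gamma'\le(1+Cr^2)\gamma$, we have
$$\mathcal V'\le\tilde{\mathcal V}:=F'+\Lambda(1+Cr^2)\gamma V(\Delta').$$
The preceding estimates give
$$\begin{aligned}\mathbb E\tilde{\mathcal V}-\mathcal V&\le-cr\mathcal V-c\gamma|\Delta|^2+Cr^2,\\ |\tilde{\mathcal V}-\mathcal V|&\lesssim\gamma|\Delta|^2+r\sqrt{\mathcal V}+r^2.\end{aligned}\tag{D.5}$$

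The errors $r_t^2$ need not be summable, so we pass to a power $p\in(1,2)$. For $z\ge-1$,
$$(1+z)^p\le1+pz+(p-1)z^2.$$
If $\mathcal V\ge r^2$, then $(\tilde{\mathcal V}-\mathcal V)^2/\mathcal V\lesssim\gamma|\Delta|^2+r^2$. For $p$ close enough to one, (D.5) therefore gives
$$\mathbb E(\mathcal V')^p\le\mathcal V^p+\mathcal V^{p-1}(-cr\mathcal V+Cr^2).$$
If $\mathcal V<r^2$, then $(\mathcal V')^p\lesssim r^{2p}$. In both cases, by Young's inequality,
$$\mathbb E(\mathcal V')^p\le(1-cr)\mathcal V^p+Cr^{1+p}.$$
Thus
$$\mathcal V_{t\wedge T}^p+c\sum_{j<t\wedge T}r_j\mathcal V_j^p+C\sum_{j\ge t\wedge T}r_j^{1+p}\tag{D.6}$$
is a nonnegative supermartingale. Its initial value tends to zero by (D.3), so $\sup_{t\le T}F_t\to0$ in probability. On $\{T=\infty\}$, it shows that $\mathcal V_t$ converges and $\sum_tr_t\mathcal V_t^p<\infty$ almost surely. Hence $F_t\to0$ there.

### D.3. The stopping time is infinite with high probability

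One step changes $\rho$ and $\|\Gamma\|$ upwards by at most a factor of two. So $\rho_T\lesssim\eta_0$ and $\|\Gamma_T\|\le2\gamma_\star$. Leaving $\mathcal G_\epsilon$ therefore requires $F_T\ge c\epsilon^2$, which has vanishing probability.

By summation by parts, (D.1) requires a partial sum of
$$(Z_j-\bar Z_j-Z_j^U)/\sqrt{1+\tau_j},\qquad j<T,$$
to exceed $\epsilon/2$ in norm. The martingale part has increments $O(r_j^2)$, so it is uniformly small in probability by Doob's inequality and (D.3). The remaining part is $O(\sum_{j<T}r_j\gamma_j|\Delta_j|^2)$ by (B.1). Multiply the first line of (D.5) by the non-increasing sequence $r_j$ and sum:
$$\mathbb E\sum_{j<T}r_j\gamma_j|\Delta_j|^2\lesssim r_0\mathcal V_0+\sum_jr_j^3\to0.$$
So $\mathbb P(T=\infty)\to1$, proving (b). ∎

## Appendix E. ReLU networks

### E.1. The example

We prove Theorem 2. Take $\binom{2N+2}{2}$ generic points in the open positive quadrant. Then (H1) holds. The entries of $\Sigma$ are positive, so (H2) holds with $v>0$, and $Px$ has positive coordinates at every training point.

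Insert a ReLU at each hidden unit of the model with $d=2$ and $k=1$. The network computes
$$f(x)_i=w_i^{(n)}\prod_{l<n}\big(w_i^{(l)}\big)_+\,(Ux)_+.$$
Its outputs lie on a line through the origin. The best rank-one approximation of the data matrix is unique, so the minimum loss is $L_\star$, and a loss near $L_\star$ forces $f(x)$ to be near $Px$ at every training point.

Hence there is $\delta_1>0$ such that $L<L_\star+\delta_1$ implies that all preactivations are positive. On this set, the loss and all sample gradients equal those of the linear model.

For $a<a_\star$ we have $\Theta=\infty$, also for every tail of the schedule. Let $\delta_2$ be the constant in Theorem 1(a). A trajectory with $L_t<L_\star+\min(\delta_1,\delta_2)$ for all $t\ge t_1$ coincides from $t_1$ onwards with a trajectory of the linear model. By Theorem 1(a), this has probability zero for each $t_1$. ∎

These minima are nondegenerate. Indeed, $\log|M_{ij}|$ is a linear function of the logarithms of the absolute weights, and the kernel of this linear map consists exactly of the rescalings. Now use (D.4).

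### E.2. Stability at bounded depth

We prove Theorem 3. Constants here may depend on the network, the data, $B$, $\theta^*$ and $a$.

Write $\theta_e=\theta_e^*\exp(y_e)$ for each edge $e$. Rescalings translate $y$ by the subspace $\mathcal R$ of vectors $(z_{\mathrm{head}(e)}-z_{\mathrm{tail}(e)})_e$, where $z$ vanishes on inputs and outputs. Merge all inputs and outputs into one vertex. Then $\mathcal R^\perp$ is the space of circulations on the resulting graph.

Each sample loss depends only on the projection $\zeta$ of $y$ onto $\mathcal R^\perp$, and is smooth near $\zeta=0$. By nondegeneracy, there is a ball $|\zeta|\le2\epsilon$ on which $F=L-L(\theta^*)$ satisfies $F\asymp|\zeta|^2\asymp|\nabla F|^2$. We stop when $|\zeta|>\epsilon$.

The batch gradient $g=\nabla_y\hat L$ is a bounded circulation. With $m_e=\theta_e^2$, and as long as all $\eta/m_e$ are small, SGD reads
$$y_e'=y_e+\log(1-\eta g_e/m_e),\qquad m_e'=m_e-2\eta g_e+\eta^2g_e^2/m_e.$$

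We bound the scales with the entropy potential used in matrix scaling and mirror descent. For positive $m$, put
$$\mathcal E(m)=\max_{u\in\mathcal R}\sum_e\big(m_eu_e-m_e^*\exp(u_e)\big).$$
This is unchanged by adding a circulation to $m$. The maximizer $u$ is unique and equals $\nabla\mathcal E(m)$. With $\hat m_e=m_e^*\exp(u_e)$, the difference $m-\hat m$ is a circulation, and
$$\mathcal E(m)=\sum_e\hat m_e(u_e-1)\ge\sum_e\hat m_e-C.$$

We claim that $\hat m_e\asymp m_e$ whenever $\log(m/m^*)$ is within a bounded distance of $\mathcal R$. Any edge with $m_e\ne\hat m_e$ lies on a cycle whose signed indicator $\psi$ agrees in sign with $m-\hat m$. Every term of $\langle\psi,\log(m/\hat m)\rangle$ is then nonnegative. The sum equals $\langle\psi,\log(m/m^*)\rangle$, which is bounded. This proves the claim.

Put $b_e=\eta^2g_e^2/m_e\le m_e$. The claim applies along the segment from $m$ to $m+b$, so
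$$\mathcal E(m')-\mathcal E(m)=\mathcal E(m+b)-\mathcal E(m)\le\sum_eb_e\log(Cm_e)\le C\eta^2.$$
Therefore $\max_em_e\lesssim1+\tau_t\lesssim(t+1)^{1-2a}$. The product of the $m_e$ along an input–output path is comparable to one. So $\min_em_e\gtrsim(t+1)^{-(N-1)(1-2a)}$, and all effective rates $\eta_t/m_e$ lie between
$$\underline d_t=c\alpha(t+1)^{a-1}\quad\text{and}\quad\bar d_t=C\alpha(t+1)^{-a+(N-1)(1-2a)}.$$
These satisfy
$$\bar d_t\le\bar d_t^{\,2}/\underline d_t\lesssim\alpha(t+1)^{-\kappa},\qquad\kappa=(4N-1)a-(2N-1)>0.$$
For small $\alpha$, induction on $t$ now justifies the assumption that all $\eta/m_e$ are small before stopping.

Fix an integer $p>\max(1,1/\kappa)$. Taylor's theorem and Young's inequality give
$$\begin{aligned}\mathbb E(F')^p&\le(1-c\underline d)F^p+C\big(F^{p-1}\bar d^{\,2}+\bar d^{\,2p}\big)\\&\le(1-c\underline d/2)F^p+C\underline d\,(\bar d^{\,2}/\underline d)^p.\end{aligned}$$
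The last terms are summable over time, and their sum tends to zero with $\alpha$. Also $F_0=0$ and $\sum_t\underline d_t=\infty$. The supermartingale argument following (D.6) shows that, with probability tending to one, the process never stops and $F_t\to0$. ∎
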